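# Search for Smart Evaders with a Short Sensor: Every Compact Planar Region Reduces to a Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of speed at most $V_T$ start in a compact planar set $K$, and a sweeper with speed $V_s$ and a line sensor of length $2r$ must find them all. For a disk of radius $R_0$, Francos and Bruckstein introduced the benchmark velocity $\pi R_0V_T/r$. We show that the disk governs the problem for every $K$ in the short sensor limit, where $r\to0$ and $rV_s/(\pi V_T)\to R$. After time $C_0R/V_T$, with $C_0$ an absolute constant, any area up to $\pi R^2$ to which the evader region can be held is attained by a disk. Every time-optimal process still running after that time has made the region a disk. Confinement and complete detection have the same limiting critical velocity, the benchmark of a disk of some radius $R_K$. Above it, searching $K$ takes at most $C_0R_K/V_T$ longer than searching that disk. For rounded unions of centered axis-parallel rectangles, and for any compact set after a sufficient delay, the optimal time at $1+\varepsilon$ times the critical velocity is $(R_K/V_T)\ln(1/\varepsilon)+O(1)$.

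## I. Introduction

A basic task for a sweeping agent is to guarantee the detection of targets that know its trajectory and maneuver to avoid it. The set of their possible locations, called the evader region, spreads while the agent cleans it. The designer of a search needs to know how fast the agent must be, how long the search will take, and what shape the region should be given along the way.

Such problems go back to the patrol studies of Koopman [1]. In [2], McGee and Hedrick construct guaranteed search patterns for disk shaped sensors. In [3], Francos and Bruckstein consider a line sensor and an initial disk of radius $R_0$. They obtain the benchmark $V_{LB}=\pi R_0V_T/r$ from the isoperimetric inequality and analyze a circular process that needs about twice this velocity. They distinguish confinement from complete detection, and observe that confinement cannot be decided from a single traversal. Their later spiral processes [4], [5] come close to the benchmark, again for an initial disk.

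In [6], Bressan, Chiri and Salehi study a related continuum model, in which a set is controlled by an effort distributed along its boundary. There, a set can be eradicated if the effort exceeds the perimeter of its convex hull [7, Proposition 6.1]. Bianchini, Bressan and Chiri have studied the minimum time problem for convex sets, and [8] treats sets restricted to an island. As the survey [7] explains, the known optimality conditions assume a regularity of the optimal sets that has not been established.

The present work considers the sweeper of [3] and an arbitrary compact initial region, which may be disconnected or have holes or infinite perimeter. We work in the limit of a short, fast sensor. The main result, Theorem 1, concerns any process that holds the evader region to an area of at most $\pi R^2$ at a time $T\ge C_0R/V_T$. It can be replaced, with arbitrarily small loss, by one that produces a disk of the same area at the same time. The constant $C_0$ does not depend on the region.

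Three consequences follow for every compact region. The limiting critical velocities for confinement and detection coincide and are determined by one area test at a finite time (Theorem 2). Among regions with a given critical velocity, the disk is the slowest to search, up to an additive term $C_0R_K/V_T$ (Theorem 3). Every optimal search lasting longer than $C_0R/V_T$ ends as a shrinking disk (Theorem 5). A matching lower bound on the search time is proved for two classes of regions only (Theorem 4). No regularity of optimal processes is assumed.

The paper is organized as follows. Section II bounds the area of the evader region under any process. Section III develops the reshaping maneuvers. Section IV proves the reduction to a disk and treats the critical velocity. Sections V and VI analyze the search time and the end game. Two proofs are deferred to the appendices.

## II. A Universal Bound on the Area of the Evader Region

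We choose units so that $V_T=1$. Denote by $B_\rho$ the closed disk of radius $\rho$ about the origin, and by $|X|$ the area of $X$. A *polygon* is a compact set bounded by finitely many disjoint simple closed polygonal curves. It may have several components and holes. The letter $C$ denotes absolute constants.

An evader is a 1-Lipschitz path starting in the nonempty compact set $K$. It is detected when it meets the sensor. A *protocol* prescribes the motion of the sensor, whose center $g(t)$ has speed at most $V_s$. The starting point and the orientation are unrestricted. We call $R_s=rV_s/\pi$ the *strength* of the protocol. It is the radius of the disk for which $V_s=V_{LB}$. The evader region $E(t)$ is the closure of the set of positions of the evaders undetected up to time $t$.

We also need a description that omits the sensor. A *schedule* with step $h$ and rate $M$ is a sequence of compact sets $X_0,\dots,X_n$ with

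$$|(X_{k-1}+B_h)\setminus X_k|\le Mh. \tag{1}$$

Replacing each $X_k$ in turn by $X_k\cap(X_{k-1}+B_h)$ preserves (1). We call the resulting schedule *trimmed*. A *plan* with rate $M$ is a family of compact sets $X(t)$, $0\le t\le T$, such that

$$|(X(t)+B_h)\setminus X(t+h)|\le (M+o(1))h \tag{2}$$

uniformly in $t$ as $h\to0$.

**Lemma 1.** *For every protocol, $X(t)=E(t)\cup(g(t)+B_r)$ is a plan with rate $2\pi(R_s+r)$, and $X(0)\supset K$.*

*Proof.* Let $N=g([t,t+h])+B_{r+h}$. A point $y\in(X(t)+B_h)\setminus N$ is within $h$ of some $x\in E(t)$. Undetected evaders sufficiently near $x$ can move straight through the displacement $y-x$ without meeting the sensor. Hence $y\in E(t+h)$.

The set in (2) therefore lies in $N\setminus(g(t+h)+B_r)$. The $\rho$-neighborhood of a curve of length $l$ has area at most $2\rho l+\pi\rho^2$, so this set has area at most

$$2(r+h)V_sh+\pi(r+h)^2-\pi r^2=(2rV_s+2\pi r)h+O(h^2). \qquad\blacksquare$$

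Given $R>0$, let $\varphi_t$ be the flow of

$$\dot\rho=1-R/\rho, \tag{3}$$

stopped at zero. Radii larger than $R$ increase to infinity. A radius $\rho<R$ reaches zero after time

$$D_R(\rho)=R\ln\frac{R}{R-\rho}-\rho. \tag{4}$$

**Lemma 2.** *Let $X$ be a plan with rate $M=2\pi R$, and write $A(t)=|X(t)|=\pi a(t)^2$.*

1. *For $s<t$ we have $|X(s)\setminus X(t)|\le M(t-s)$. Thus $A(t)+Mt$ is nondecreasing, and $P(t)=A'(t)+M$ exists almost everywhere.*
2. *Wherever $P(t)$ exists, and for every $\kappa>0$, the set $X(t)$ lies in a polygon of area at most $A(t)+\kappa$ and perimeter at most $P(t)+\kappa$. In particular, $d(t):=P(t)-2\pi a(t)\ge0$.*
3. *For $s<t$ we have $a(t)\ge\varphi_{t-s}(a(s))$.*

*Proof.* Summing (2) over fine partitions of $[s,t]$ gives the first statement.

Where $P(t)$ exists, (2) gives $|X(t)+B_h|-A(t)\le(P(t)+o(1))h$. The function $u=(1-\operatorname{dist}(\cdot,X(t))/h)_+$ therefore satisfies $\int|\nabla u|\le P(t)+o(1)$. Mollify $u$ and apply the coarea formula and Sard's theorem. This yields a smooth domain inside $X(t)+B_h$, with $X(t)$ in its interior and with perimeter at most $P(t)+o(1)$. Approximate it by a polygon. The isoperimetric inequality then gives $d(t)\ge0$.

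Finally, $A(t)-A(s)\ge\int_s^t(2\pi a-2\pi R)$ for all $s<t$. Comparison with (3) by Gronwall's inequality gives the third statement. $\blacksquare$

## III. Preliminary Considerations on Reshaping the Evader Region

Lemma 1 has a converse. A single short sensor can carry out any schedule with a small step, however irregular its sets are.

**Lemma 3.** *Given $L,T,M>0$ and $0<\kappa<1/10$, there is $h_0>0$ with the following property. Let $X_0\subset B_L,\dots,X_n$ be a schedule with rate $M$, step $h<h_0$ and $nh\le T$. For all sufficiently small $r$, a sensor with $2rV_s=(1+C\kappa)M$ can ensure that every evader starting within $2h^3$ of $X_0$ and undetected at time $(1-\kappa)nh$ is then in $X_n+B_h$. The sensor may start anywhere in a prescribed bounded set, and it stays in a bounded set independent of $r$.*

The proof is in Appendix A.

We say that $X$ can be *driven* into $X'$ at rate $M$ in time $T$ if the following holds. For every $\kappa>0$ there is $\delta>0$ such that, for all small $r$, a sensor with $2rV_s=M+\kappa$ can ensure that all evaders from $X+B_\delta$ undetected at time $T$ lie in $X'+B_\kappa$. The starting point and range of the sensor are as in Lemma 3.

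By sampling a plan and applying Lemma 3, we see that $X(0)$ can be driven into $X(T)$ at the rate of the plan. Such maneuvers can be concatenated, by taking the tolerance $\kappa$ of the first smaller than the $\delta$ of the second.

The plans we construct satisfy $X(t+h)\subset X(t)+B_h$ and have continuously differentiable area. Their boundaries consist of a bounded number of segments and convex circular arcs. For such sets $|X+B_h|\le|X|+h\operatorname{Per}X+O(h^2)$, so the plan has rate

$$\sup_t\Big(\operatorname{Per}X(t)-\frac{d}{dt}|X(t)|\Big). \tag{5}$$

The rate of a union of plans is at most the sum of their rates. Isolated points may be dropped from the final set. We use two plans repeatedly.

* The *disk plan* is a disk whose radius obeys (3). Its rate is $2\pi R$.
* A convex polygon $G$ can be *contracted* about one of its points by the factor $\sqrt{1-t/\tau}$. This clears it in time $\tau$ at rate $\operatorname{Per}G+|G|/\tau$.

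By slowly contracting the convex hulls of its components, any polygon can be cleared at any rate above its perimeter. Compare [7, Proposition 6.1]. A polygon that is far from a disk can be cleared at a rate strictly below its perimeter.

**Lemma 4.** *For every $\eta\in(0,1)$ there are $c_\eta\in(0,1)$ and $C_\eta$ with the following property. A polygon of perimeter at most $L$ and area at most $(1-\eta)L^2/(4\pi)$ can be driven into the empty set at rate $(1-c_\eta)L$ in time at most $C_\eta L$.*

*Proof.* Scale so that $L=2\pi$. Let $G_1,G_2,\dots$ be the convex hulls of the components, with perimeters $2\pi p_1\ge2\pi p_2\ge\cdots$. Then $\sum p_j\le1$.

It suffices to reach, in time at most $1$ and at a rate below $2\pi$, convex sets of total perimeter below $2\pi$, with both margins depending only on $\eta$. Their total area is at most $\pi$, so a slow contraction completes the search. We may therefore assume $\sum p_j\ge1/4$. Put $y=\eta/2$, and let $\kappa\le y/20$ be small in terms of $\eta$.

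*Case 1: $p_1\le1-\kappa$.* Let $m$ be the least index with $s=p_1+\dots+p_m\ge1/4$. Then $s\le\max(p_1,1/2)\le1-\kappa$. Let the first $m$ hulls spread freely, at rate zero, and contract the others in time

$$\tau=\frac{3(1-s)p_m}{4s}.$$

Those others have total area at most $\pi p_m(1-s)$. The rate is therefore at most

$$2\pi(1-s)+\frac{4\pi s}{3}\le\frac{11}{12}\cdot2\pi .$$

Since $mp_m\le s$, the remaining total perimeter is $2\pi(s+m\tau)\le2\pi(1-\kappa/4)$.

*Case 2: $p_1>1-\kappa$.* The hull $G_1$ is obtained from its component by adding holes and pockets. The holes have total perimeter at most $2\pi\kappa$, and hence area at most $\pi\kappa^2$.

Each pocket is bounded by a segment of length $l_i$ and a boundary arc of length $l_i+e_i$. Here $\sum e_i\le2\pi\kappa$ and $\sum(l_i+e_i)\le2\pi$. The pocket lies in the ellipse with major axis $l_i+e_i$ and foci at the ends of the segment. Its area is thus at most $C\sqrt\kappa\,(l_i+e_i)$. For small $\kappa$ we obtain $|G_1|\le\pi(1-y)$.

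Place the origin in $G_1$, put $u=1+y/4$ and $\sigma=1-ut$, and use

$$X(t)=\sigma G_1+B_t,\qquad 0\le t\le 1/(2u).$$

By Steiner's formula and $t\le1-\sigma$, the expression in (5) is

$$u\,(2\sigma|G_1|+t\operatorname{Per}G_1)\le2\pi u(1-\sigma y)\le2\pi(1-y/4).$$

The final perimeter is at most $\pi+\pi/u\le2\pi(1-y/10)$. Holding the other hulls fixed adds at most $2\pi\kappa$ to the rate and to the final perimeter. $\blacksquare$

A polygon close to a disk can be rounded with a loss much smaller than its isoperimetric deficit. The proof uses the oscillation of the normal, a quantity studied by Fusco and Julin [9].

**Lemma 5.** *Let $R=1$. There are absolute constants $\eta_0,C_1>0$ with the following property. Let $F$ be a polygon of area $\pi a^2$ and perimeter at most $2\pi a+d$, where $|a-1|\le\eta_0$ and $0<d\le\eta_0$. For every $\tau\in[1,2]$, it can be driven at rate $2\pi$ in time $\tau$ into a disk of radius $\varphi_\tau(a)+C_1d^{3/2}$.*

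*Proof.* Let $P_1$ be the length of the longest outer boundary curve of $F$, and let $G$ be the region it encloses. Applying the isoperimetric inequality to each component gives $4\pi^2a^2\le P_1(2\pi a+d)$, so $P_1\ge2\pi a-d$. The other boundary curves have total length at most $2d$, and hence $|F\triangle G|\le d^2$.

Put the origin at the center of a largest disk in $G$. Write $G=\lambda_0Y$ with $|Y|=\pi$. Then $\lambda_0=a+O(d^2)$ and $\operatorname{Per}Y\le2\pi+Cd$. Bonnesen's inequality [10] states that a Jordan domain with rectifiable boundary, inradius $\rho_i$ and circumradius $\rho_c$ satisfies

$$(\operatorname{Per}Y)^2-4\pi|Y|\ge\pi^2(\rho_c-\rho_i)^2.$$

It follows that

$$B_\alpha\subset Y\subset B_\beta,\qquad 1-C\sqrt d\le\alpha\le1\le\beta\le1+C\sqrt d. \tag{6}$$

For a set $S$ with outer normal $\nu$, define

$$e(S)=\int_{\partial S}\Big(1-\nu\cdot\frac{x}{|x|}\Big)=\operatorname{Per}S-\int_S\frac{dx}{|x|}.$$

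By (6), $\int_Ydx/|x|\ge2\pi\alpha+\pi(1-\alpha^2)/\beta\ge2\pi-Cd$. Hence $e(Y)\le Cd$.

Now put

$$Y(t)=(Y\cap B_{\beta(t)})\cup B_{\min(\alpha+t/2,\,1)},$$

where $\beta(t)\in[1,\beta]$ is the least radius for which $|Y(t)|=\pi$. This radius is nonincreasing, so $Y(t+h)\subset Y(t)+B_{h/2}$. We have $Y(0)=Y$ and $Y(\tau_0)=B_1$ for some $\tau_0=C\sqrt d\in[d,1]$.

The circular arcs of $\partial Y(t)$ contribute nothing to $e$, so $e(Y(t))\le e(Y)$. Among sets of area $\pi$, the disk $B_1$ maximizes $\int dx/|x|$. Therefore $\operatorname{Per}Y(t)\le2\pi+Cd$.

Consider $X(t)=\lambda(t)Y(t)$ on $[0,\tau_0]$, where

$$\dot\lambda=1-1/\lambda+C_2d,\qquad\lambda(0)=\lambda_0 .$$

For a large absolute constant $C_2$, the expression in (5) is at most

$$\lambda(2\pi+Cd)-2\pi\lambda\dot\lambda\le2\pi-3d.$$

If $\eta_0$ is small, then $|\dot\lambda|\beta+\lambda/2\le1$, so $X(t+h)\subset X(t)+B_h$ and (5) applies. The spare rate $3d$ suffices to contract the hulls of the other components of $F$ in time $\tau_0$.

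We reach a disk of radius $\lambda(\tau_0)\le\varphi_{\tau_0}(a)+C(d^2+d\tau_0)$. Follow the disk plan until time $\tau$. The maps $\varphi_t$, $t\le2$, are uniformly Lipschitz near $1$, which gives the claimed radius. $\blacksquare$

## IV. Confinement to a Disk & the Critical Velocity

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $X$ be a plan with rate $2\pi R$ on $[0,T]$, where $T\ge C_0R$, and suppose that $|X(T)|=\pi a^2\le\pi R^2$. Then, for every $a'>a$, the set $X(0)$ can be driven at rate $2\pi R$ in time $T$ into a disk of radius $a'$.*

By Lemma 1, this applies to the plan of any protocol with $R_s+r\le R$.

*Proof.* Scale so that $R=1$. By Lemma 2, $a(t)\le1$ throughout. Let $\eta<\eta_0$ be a small absolute constant, to be fixed below. Put

$$c=2\pi c_\eta,\qquad L=2\pi+c,\qquad T_1=1+\pi/c,\qquad C_0=T_1+2+C_\eta L.$$

*Step 1: either the region can be cleared, or its area becomes nearly critical.* Suppose that $a(t)<1-\eta$ and $P(t)<L$ at some time $t\le T_1+2$. Follow the plan until $t$, enclose $X(t)$ in a polygon by Lemma 2, and apply Lemma 4. Since $(1-c_\eta)L\le2\pi$, all evaders are detected by time $C_0$, and we are done.

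Otherwise, $A'\ge c$ at almost every $t\le T_1+2$ at which $a(t)<1-\eta$. As $cT_1>\pi$, there is $t_1\le T_1$ with $a(t_1)\ge1-\eta$. The function $A$ has no downward jumps, and it increases on intervals where $a<1-\eta$. Hence

$$1-\eta\le a(t)\le1\qquad\text{for } t_1\le t\le t_2:=t_1+2.$$

*Step 2: there is a time at which rounding pays for itself.* Let $\Delta(t)=\int_t^{t_2}d(s)\,ds$. Almost everywhere on $[t_1,t_2]$,

$$\dot a=1-\frac1a+\frac{d}{2\pi a},$$

and the singular part of the derivative of $a$ is nonnegative. The function $1-1/\rho$ is increasing and $a\le1$. Subtracting (3) and using Lemma 2, we obtain

$$a(t_2)\ge\varphi_{t_2-t}(a(t))+\frac{\Delta(t)}{2\pi}. \tag{7}$$

In particular, $\Delta(t_1)\le2\pi(1-\varphi_2(1-\eta))\le C\eta$.

Fix $\kappa\in(0,\eta)$. We claim that some $t\in[t_1,t_1+1]$ satisfies

$$2\pi C_1d(t)^{3/2}<\Delta(t)+\kappa. \tag{8}$$

If not, then $\Delta'=-d$ gives

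$$\frac{d}{dt}(\Delta+\kappa)^{1/3}\le-\tfrac13(2\pi C_1)^{-2/3}$$

almost everywhere on an interval of length $1$. This positive function starts below $(C\eta)^{1/3}$, which is a contradiction for small $\eta$. We fix $\eta$ so small that this argument applies and that (8) implies $d(t)<\eta_0$.

*Step 3: rounding.* Follow the plan until a time $t$ satisfying (8). Enclose $X(t)$ in a sufficiently tight polygon and apply Lemma 5 with $\tau=t_2-t$. By (7) and (8), at time $t_2$ we reach a disk of radius at most $a(t_2)+\kappa$.

The disk plan then gives radius at most $\varphi_{T-t_2}(a(t_2)+\kappa)$ at time $T$. As $\kappa\to0$, this tends to $\varphi_{T-t_2}(a(t_2))\le a(T)$. $\blacksquare$

Denote by $V_{\rm conf}(r)$ the infimum of the speeds at which some protocol keeps all undetected evaders in a bounded set forever. Denote by $V_{\rm det}(r)$ the infimum of the speeds at which some protocol detects them all in finite time. Clearly $V_{\rm conf}\le V_{\rm det}$.

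We say that $R>0$ *passes the area test* if some plan with rate $2\pi R$ has

$$X(0)\supset K,\qquad |X(C_0R)|\le\pi R^2. \tag{9}$$

Let $R_K$ be the infimum of these radii. A stationary disk containing $K$ shows that it is finite.

**Theorem 2.** *For every compact $K$,*

$$\lim_{r\to0}\frac{rV_{\rm conf}(r)}{\pi}=\lim_{r\to0}\frac{rV_{\rm det}(r)}{\pi}=R_K .$$

*For every $r$ we have $V_{\rm conf}(r)\ge\pi R_K/r-\pi$. Moreover, $R_K\ge\sqrt{|K|/\pi}$, with equality when $K$ is a disk.*

*Proof.* The plan of a confining protocol has bounded area. By Lemma 2 it satisfies $a(t)\le R_s+r$ at all times. Thus $R_s+r$ passes the area test, which proves the lower bound on $V_{\rm conf}$.

Conversely, let $R'$ pass the test and let $R>R'$. Theorem 1 drives $K$, in time $C_0R'$, into a disk of any radius $a'\in(R',R)$. The disk plan with rate $2\pi R$ clears this disk in time $D_R(a')$. Hence $\limsup rV_{\rm det}/\pi\le R_K$.

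Finally, (9) and Lemma 2 imply $|K|\le\pi R^2$, and the radius of a disk passes its own test. $\blacksquare$

## V. Search Time Analysis

The search time of a protocol is the infimum of the times by which it has detected all evaders. Let $T_K(R)$ be the least limit of search times over sequences of protocols with $r\to0$ and $R_s\to R$. A diagonal argument shows that some sequence attains it. We call such a sequence *optimal*.

**Theorem 3.** *For every compact $K$ and every $R>R_K$,*

$$D_R\big(\sqrt{|K|/\pi}\big)\le T_K(R)\le D_R(R_K)+C_0R_K. \tag{10}$$

*In particular, if $R_K>0$ and $0<\varepsilon\le1$, then*

$$T_K((1+\varepsilon)R_K)\le R_K\ln(1/\varepsilon)+CR_K. \tag{11}$$

*Proof.* Once all evaders are detected, the plan of Lemma 1 has area $\pi r^2$. Lemma 2 therefore gives the lower bound. The process in the proof of Theorem 2 takes time $C_0R'+D_R(a')$. Letting $R'$ and $a'$ tend to $R_K$ gives the upper bound, and (11) follows from (4). $\blacksquare$

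For a disk of radius $R_K$, the lower bound and the disk plan give the exact time $D_R(R_K)$. Thus (10) compares $K$ with the disk of equal area and with the disk of equal critical velocity. It also shows that the leading coefficient in (11) cannot be lowered. The same coefficient is exact for many nonconvex regions.

**Theorem 4.** *Suppose that $K$ has one of the following forms.*

*(a) $K=Z+B_\rho$, where $\rho>0$ and the compact set $Z$ contains the rectangle $[-|x_1|,|x_1|]\times[-|x_2|,|x_2|]$ whenever it contains $(x_1,x_2)$.*

*(b) $K=K_0+B_{t_0}$, where $K_0\subset B_b$ is any nonempty compact set and $t_0>2b>0$.*

*Then, as $\varepsilon\downarrow0$,*

$$T_K((1+\varepsilon)R_K)=R_K\ln(1/\varepsilon)+O_K(1).$$

The proof is in Appendix B. Class (a) includes rounded crosses with arbitrarily long arms. Class (b) describes evaders that start in an arbitrary set $K_0$ and spread for time $t_0$ before the sweeper arrives.

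## VI. The End Game

Theorem 1 shows that the sweeper loses nothing by making the region a disk. We now show that an optimal sweeper has to do so.

**Theorem 5.** *Let $K$ be compact, let $R>R_K$, and fix $t$ with $C_0R<t<T_K(R)$. Define $\rho(t)$ by $D_R(\rho(t))=T_K(R)-t$. Along every optimal sequence of protocols,*

$$\inf_{x\in\mathbb R^2}\big|E(t)\,\triangle\,(x+B_{\rho(t)})\big|\longrightarrow0 .$$

*Proof.* Let $X_n$ be the plans of these protocols, with rates $2\pi R_n$, where $R_n\to R$. Their search times tend to $T_K(R)$, so Lemma 2 gives $\limsup a_n(t)\le\rho(t)$.

Suppose that $a_n(t)<a'$ along a subsequence, for a fixed $a'<\rho(t)$. For large $n$, Theorem 1 and the disk plan clear $K$ at rate $2\pi R_n$ in time $t+D_{R_n}(a')$. This tends to $t+D_R(a')<T_K(R)$, a contradiction. Hence $a_n(t)\to\rho(t)$ at every time in $(C_0R,T_K(R))$.

The function $\rho$ obeys (3). For small $\sigma>0$, bounded convergence therefore gives

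$$\int_t^{t+\sigma}d_n\le A_n(t+\sigma)-A_n(t)+2\pi\int_t^{t+\sigma}(R_n-a_n)\longrightarrow0 .$$

Choose $s_n\in[t,t+\sigma]$ with $d_n(s_n)\to0$. By Lemma 2 and the argument leading to (6), rescaled, $X_n(s_n)$ differs from a disk by area $o(1)$.

The first part of Lemma 2 and the convergence of the areas give $|X_n(t)\triangle X_n(s_n)|\le CR\sigma+o(1)$. Also, $X_n(t)$ differs from the evader region by area at most $\pi r^2$. Letting $\sigma\to0$ completes the proof. $\blacksquare$

If $R_K>0$ and $T_K(R)\to\infty$ as $R\downarrow R_K$, then $\rho(t)\to R_K$ for each fixed $t>C_0R_K$. An optimal search can therefore become arbitrarily slow only by lingering at the disk for which $V_s=V_{LB}$.

## VII. Conclusions

In the short sensor limit, the circular problem of [3] describes every optimal search of a compact planar region, apart from an initial stage of duration at most $C_0R/V_T$. The original shape matters only through the radius of the disk that this stage produces. This yields a common critical velocity for confinement and detection, and an upper bound on the search time that depends on the region only through that velocity.

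We have not proved the matching logarithmic lower bound outside the classes of Theorem 4, and it is natural to ask whether it holds for all polygons. We have also not computed $C_0$, and our estimates do not give convergence as $r\to0$ uniformly in $K$.

## Appendix A

Both appendices use a variant of Kneser's inequality for parallel sets [11]. For compact sets $Z,X$ and $\rho,h>0$,

$$|(Z+B_{\rho+h})\setminus(X+B_h)|\le(1+h/\rho)^2\,|(Z+B_\rho)\setminus X|. \tag{12}$$

To prove it, let $z(y)$ be a point of $Z$ nearest to $y$, and put $f(y)=(\rho y+hz(y))/(\rho+h)$. This map sends the set on the left into the set on the right. Since $(z(y)-z(y'))\cdot(y-y')\ge0$, we have $|y-y'|\le(1+h/\rho)|f(y)-f(y')|$. This gives (12).

*Proof of Lemma 3.* We trim the schedule, so that its sets lie in $B_{L+T}$. Put $q=h^3$ and $h'=(1-\kappa)h$.

*Squares.* In a square grid of side $q$, let $\mathcal Q_k$ consist of the squares that meet

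$$(X_{k-1}+B_{h+2q})\setminus(X_k+B_{2q}).$$

They lie in $(X_{k-1}+B_{h+4q})\setminus X_k$. By (1), and by (12) with $X=\emptyset$, their total area is at most $Mh+O(q/h)\le(1+\kappa)Mh$.

*Phases.* We give each point a phase, the same in all steps, so that the work of every step is evenly spread over the phases. Put $\ell=h^{2/3}$ and $\ell'=h^{5/6}$. Let $\chi$ be a smooth function equal to $1$ on $[0,1]^2$ and supported in $(-1,2)^2$. With independent variables $\xi_z$ uniform on $[0,1]$, define

$$u(x)=\frac{x_1}{\ell'}+\sum_{z\in\mathbb Z^2}\xi_z\,\chi(x/\ell-z),\qquad\theta(x)=2\operatorname{dist}(u(x),\mathbb Z).$$

Each $\theta(x)$ is uniform on $[0,1]$. For small $h$ we have $1/(2\ell')\le\partial_1u\le2/\ell'$ and $h\operatorname{Lip}\theta\le Ch^{1/6}\le\kappa$.

Divide $[0,1]$ into $J=\lceil h'/(\kappa q)\rceil$ equal intervals $I_j$. Assign a square of $\mathcal Q_k$ to the time slot $h'(k-1+I_j)$ if the phase of its center is in $I_j$. The expected area assigned to a slot is at most $\mu=(1+\kappa)Mh/J$.

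Consider the centers in one cell $\ell(z+[0,1)^2)$. They lie on $O(\ell/q)$ horizontal rows. On each row, the condition $\theta\in I_j$ selects $O(\ell/\ell')$ intervals of length at most $\ell'/J$. As $\ell'/J\ge q$ for small $h$, the cell contributes area at most $b=C\ell^2/J$ to the slot.

Cells whose indices agree modulo $3$ contribute independently. By Bernstein's inequality, each of the nine classes exceeds its mean by $\kappa\mu/9$ with probability at most

$$\exp(-c\kappa^2\mu/b)\le\exp(-c'\kappa^2Mh^{-1/3}),$$

where $c,c'>0$ are absolute. There are $O(h^{-3})$ slots. For small $h$ we can therefore fix $\theta$ so that every slot receives area at most $(1+\kappa)\mu$.

*Sweeping.* In each slot the sensor visits the assigned squares, each enlarged concentrically to side $q'=(1+4\kappa)q$. It stays vertical and crosses the square in horizontal passes. The first is centered on the bottom edge, and each subsequent pass is $2r(1-\kappa)$ higher, until the top is reached. For small $h$ and $r$, two consecutive passes and the move between them take time less than $2\kappa r$.

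An evader that remains in the square meets the vertical line of the sensor during each pass. By induction, an undetected evader is above the sensor at each such meeting. This is impossible in the last pass, so the evader is detected.

One square takes time $q'^2/((1-\kappa)2rV_s)+O(r)$, and travel to it takes time $O(r)$. If $2rV_s=(1+C\kappa)M$ and $r$ is small, all the work of a slot fits into its length $h'/J$.

*Evaders.* For an evader $\gamma$, let $t_0=0$ and define $t_k\in[(k-1)h',kh']$ by

$$t_k=h'\big(k-1+\theta(\gamma(t_k))\big).$$

This time exists and is unique, because $t-h'\theta(\gamma(t))$ is continuous and strictly increasing. The bound on $\operatorname{Lip}\theta$ gives $t_k-t_{k-1}\le h'/(1-\kappa)=h$.

Suppose that $\gamma(t_{k-1})\in X_{k-1}+B_{2q}$ but $\gamma(t_k)\notin X_k+B_{2q}$. Then $\gamma(t_k)$ lies in a square of $\mathcal Q_k$. Every time in the slot of this square is within $2\kappa q$ of $t_k$. The evader therefore stays in the enlarged square throughout the slot and is detected.

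By induction, an evader undetected at time $nh'$ has $\gamma(t_n)\in X_n+B_{2q}$. Hence $\gamma(nh')\in X_n+B_{2q+h'}\subset X_n+B_h$. $\blacksquare$

## Appendix B

*Proof of Theorem 4.* In view of (11), only the lower bound is needed. Fix a small $\varepsilon>0$, and put $R=(1+\varepsilon)R_K$ and $T_0=2C_0R_K$. Define $\rho_*\in[0,R)$ by

$$D_R(\rho_*)=\max(T_K(R)-T_0,\,0).$$

We will show that $R-\rho_*=O_K(\varepsilon)$.

Sample the plans of an optimal sequence, replace the first set by $K$, and trim. By Lemma 2, this gives schedules with $X_0=K$, $(n+1)h=T_0$ and rate $M=2\pi R+o(1)$, for which the sets $W_k=X_k+B_h$ satisfy

$$|W_n|\le\pi\rho_*^2+o(1). \tag{13}$$

Here and below, $o(1)$ refers to a sequence with $h\to0$ and $\varepsilon$ fixed.

*Step 1: a central disk can be left unswept.* For a closed half-plane $H$, let $\sigma$ be the reflection in its boundary. The polarization of $X$ is

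$$X^H=((X\cup\sigma X)\cap H)\cup(X\cap\sigma X).$$

It preserves area and inclusion, and $X^H+B_h\subset(X+B_h)^H$; see [12].

In case (a), let $\mathcal H$ consist of the half-planes $\{\pm x_i\le c\}$ with $c>0$. In case (b), let it consist of all half-planes containing $B_b$. In both cases $K^H=K$ for $H\in\mathcal H$, since adding a disk preserves this property.

Consider all trimmed schedules with the same $X_0,h,n,M$ and the same bound (13). They form a compact family in the Hausdorff metric, with the empty set regarded as an isolated point. Indeed, area is upper semicontinuous, and the indicator of $X+B_h$ depends continuously on $X$ in $L^1$. Choose a member minimizing $\sum_k\int_{W_k}|x|^2dx$.

Polarizing its sets and trimming gives another member. Since $|\sigma x|<|x|$ outside $H$, minimality forces $W_k^H=W_k$ up to a null set. The equality is exact because $W_k$ is the closure of its interior.

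Choose $A_0<|K|$ as follows.

* In case (a), take $A_0=|K|/2$ and choose $L$ with $K+B_{T_0}\subset B_L$. If $|W_k|\ge A_0$, then $W_k$ has a point with $|x_1|,|x_2|\ge A_0/(9L)$. By reflection it contains the centered rectangle with that corner.
* In case (b), take $A_0=\pi s^2$ with $2b<s<t_0$. If $|W_k|\ge A_0$, then $W_k$ has a point $x$ with $|x|\ge s$. For $|y|\le s-2b$, the half-plane of points at least as close to $y$ as to $x$ belongs to $\mathcal H$. Hence $y\in W_k$.

There is therefore $\rho_0>0$, depending only on $K$, such that $|W_k|\ge A_0$ implies $W_k\supset B_{2\rho_0}$. After decreasing $\rho_0$, we may also write $K$ as the sum of $B_{\rho_0}$ and a compact set star-shaped about the origin.

Let $m\le n$ be the largest index with $|W_0|,\dots,|W_m|\ge A_0$. By (1), either $m=n$ or $|W_m|\le A_0+o(1)$. Enlarge $X_k$ to $\{x:x+B_h\subset W_k\}$. This preserves $W_k$ and (1). For $h\le\rho_0$ it gives $X_k\supset B_{\rho_0}$ for all $k\le m$.

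*Step 2: a larger initial region can be handled at the same rate.* We construct sets $U_k=Z_k+B_{\rho_0}$, with $Z_k$ compact and star-shaped about the origin. Start from $U_0=(1+2\varepsilon)K$, which has this form. Put

$$e_k=|U_k\setminus X_k|,\qquad\Lambda=(1+h/\rho_0)^2 .$$

Then $e_0=O_K(\varepsilon)$.

Given $U_{k-1}$, let $U'=U_{k-1}+B_h$. If $|U'\setminus X_k|\le\Lambda e_{k-1}$, take $U_k=U'$. Otherwise take $Z_k=\vartheta(Z_{k-1}+B_h)$, with $\vartheta\in[0,1]$ chosen so that $e_k=\Lambda e_{k-1}$. This is possible by continuity, since $\vartheta=0$ gives $e_k=0$.

The sets $Y_k=X_k\cup U_k$ form a schedule with rate $M$. This is immediate in a step with $U_k=U'$. In any other step $U_k\subset U'$, and (12) gives

$$|(Y_{k-1}+B_h)\setminus Y_k|\le|W_{k-1}\setminus X_k|+|U'\setminus W_{k-1}|-e_k\le Mh .$$

A further application of (12) yields

$$|Y_m+B_h|\le|W_m|+e^{2T_0/\rho_0}e_0\le|W_m|+C_K\varepsilon .$$

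*Step 3: comparison with the critical velocity.* Shrink this schedule by the factor $1+2\varepsilon$ in space and time. Carry it out by Lemma 3, with $\kappa\to0$ sufficiently slowly, and apply Lemma 1. We obtain a plan that starts from a superset of $K$ and has rate $2\pi R'$, where

$$R'=\frac{R}{1+2\varepsilon}+o(1)<R_K .$$

At a time $mh/(1+2\varepsilon)+o(1)$, its area is at most

$$\frac{|W_m|+C_K\varepsilon}{(1+2\varepsilon)^2}+o(1). \tag{14}$$

If $m<n$ and $\varepsilon$ is small in terms of $K$, then (14) is less than $|K|$. The area has decreased, so $P(t)<2\pi R'$ at some time. Lemma 2 and contraction of convex hulls then clear $K$ at rate $2\pi R'$. This contradicts Theorem 2.

Hence $m=n$, and the time in question exceeds $C_0R'$. Since $R'$ fails the area test, Lemma 2 shows that (14) exceeds $\pi R'^2$. Passing to the limit and using (13), we get

$$\pi\rho_*^2+C_K\varepsilon\ge\pi R^2 .$$

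Thus $R-\rho_*=O_K(\varepsilon)$, and in particular $\rho_*>0$. By (4),

$$T_K(R)=T_0+D_R(\rho_*)\ge R_K\ln(1/\varepsilon)-O_K(1). \qquad\blacksquare$$
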